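\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}_n}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\KL}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\lay}{lay}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{col}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{rem}{Remark}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}
\title{Stochastic Partition Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random sample in high dimension stays linearly separable up to an exponentially large size. We ask how many linearly separable parts are needed for a sample beyond that size, and answer this question for every log-concave distribution. For $M=\lambda^{n/2}$ independent points with density $f$ in $\R^n$, where $2\le\lambda\le n^{1/3}$, the least number of parts is $\Theta\lambda+O(\lambda^{2/3}\ln\lambda)$ with probability at least $1-2e^{-n}$. The error is uniform in the dimension and the distribution. The coefficient $\Theta$ is determined by the K\"ahler--Einstein equation $\det D^2\Phi=f^2e^{2\Phi}$ and lies between $1$ and an absolute constant. It tends to $1$ for the ball, and equals $2e/\pi$ for the cube and $e$ for the normal distribution. The optimum is attained asymptotically by one-shot functionals, with the weight vector $\nabla\Phi(x)$ at the point $x$. The number of convex layers of the sample obeys the same law.
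\end{abstract}
\end{frontmatter}

\section{Introduction}

One threshold neuron can correct a mistake of an Artificial Intelligence system if the situation that caused the mistake can be cut off from the other data by a hyperplane. \citet{GT} showed that, for the ball and for product distributions in a cube, \emph{every} point of an exponentially large random sample can be cut off in this way by an explicit functional. They also pointed to data fusion in multiagent systems as a related problem.

Suppose that the pooled data are too numerous to be separable. One may distribute them among several agents, so that each agent can isolate each of its own points by one neuron. How many agents are needed? Does it help to optimise the assignment and train the neurons, instead of using a formula for their weights?

The case of one agent is well studied. \citet{BF} found the threshold $2^{n/2}$ for the ball, up to a power of $n$. \citet{GGT} treated Fisher's discriminant for many classes of distributions and showed that for log-concave data it may fail at subexponential sizes. A recent preprint \citep{OneShot} restores exponential capacity in their counterexample by other one-shot functionals.

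For many parts, the closest results concern one particular partition, into convex layers. In a fixed dimension, \citet{Dalal} proved that the number of layers has order $M^{2/(n+1)}$, and \citet{CS} found their limit shape up to an undetermined factor depending on $n$. These are limits as $M\to\infty$ with $n$ fixed. They do not cover exponential samples in high dimension, and they give no lower bound for other partitions.

We prove that \emph{for every log-concave distribution, the least number of linearly separable parts is asymptotic to $\Theta M^{2/n}$, where the affine invariant $\Theta$ comes from a Monge--Amp\`ere equation; one-shot functionals achieve this number, and training cannot improve it.} Here $M^{2/n}$ is large and at most $n^{1/3}$. Thus $N$ agents can hold roughly $(N/\Theta)^{n/2}$ points, far more than $N$ times the capacity of one.

Several ideas in the proof have earlier sources. The Cram\'er transform was applied to random polytopes by \citet{DFM}, and to general log-concave samples by \citet{BGP}. Our iteration of it is a real analogue of the iteration of Bergman kernels by \citet{Tsuji}. Its relation to isotropic constants appears in \citet{Klartag}. Our walk through the sample is related to the peeling game of \citet{CS}. The main difficulties here are to keep all errors uniform in $n$ and to treat partitions that are not nested.

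\section{Preliminaries}

\subsection{Notation}

We write $(x,y)$ for the inner product, $\B$ for the unit ball, $\|\cdot\|$ for the Hilbert--Schmidt norm and $u^*$ for the Legendre transform. The letters $C,C_1,N_0$ denote absolute constants, and $C$ may change from line to line.

The probability measure $\mu$ has a log-concave density $f=e^{-V}$ on $\R^n$, and $\Omega$ is the interior of its support. The set $S$ consists of $M=\lambda^{n/2}$ i.i.d. points from $\mu$. For a random vector $Y$, $h(Y)$ is its differential entropy and $\KL(Y)=\E V(Y)-h(Y)\ge0$ is its relative entropy with respect to $\mu$. Discrete entropy is denoted by $H$. Hessians of nonsmooth convex functions are taken almost everywhere, in the sense of Alexandrov.

\subsection{Linearly Separable Partitions}

\begin{definition}
A finite set is \emph{linearly separable} if each of its points is the unique maximiser, on this set, of some linear functional. The least number of parts in a partition of $S$ into linearly separable sets is denoted by $\chi(S)$.
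\end{definition}

Remove the vertices of the convex hull of $S$, and repeat until no point is left. The number of rounds is the number of convex layers, $\lay(S)$. Clearly $\chi(S)\le\lay(S)$.

\begin{definition}
A convex function $\Phi:\Omega\to\R$, bounded from below, is a \emph{potential} for $\mu$ if
\begin{equation}\label{MA}
\det D^2\Phi\ge f^2e^{2\Phi}\quad\text{almost everywhere in }\Omega.
\end{equation}
Put $\Theta_\Phi=2\pi e\,\exp(-\frac2n\inf\Phi)$, and let $\Theta(\mu)$ be the infimum of $\Theta_\Phi$ over all potentials.
\end{definition}

The number $\Theta(\mu)$ is invariant under invertible affine maps. For constant $f$, equality in (\ref{MA}) is the K\"ahler--Einstein equation of the tube domain over $\Omega$ \citep{CY}.

\subsection{Known Results Used in the Proofs}

We use the Gibbs inequality $\E\varphi(Y)\le\KL(Y)+\ln\int e^\varphi d\mu$. For an integer random variable $c$ and $\theta>0$, its discrete form gives
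\begin{equation}\label{discrete}
H(c)\le\theta\,\E|c|+\ln(1+2/\theta).
\end{equation}
We also use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave.

If $Y$ has a log-concave density $e^{-\psi}$, then
\begin{gather}
h(Y)+\tfrac12\E\ln\det D^2\psi(Y)\le\tfrac n2\ln(2\pi e),\label{reverse}\\
\Var\psi(Y)\le n,\label{varent}\\
\sup e^{-\psi}\le \mathsf L^n(\det\Cov Y)^{-1/2},\label{slicing}
\end{gather}
where $\mathsf L$ is an absolute constant. Inequality (\ref{reverse}) is due to \citet{AKSW}; see \citet[Theorem 1]{Caglar} for the nonsmooth case. For (\ref{varent}) see \citet{FMW}. Inequality (\ref{slicing}) is the slicing theorem of \citet{KL}, in its equivalent form for densities.

If, moreover, $\psi$ is smooth and $D^2\psi$ lies between two positive multiples of $I$, then
\begin{gather}
\Var\varphi(Y)\le\E\big((D^2\psi)^{-1}\nabla\varphi,\nabla\varphi\big),\label{BL}\\
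h(Y)\ge\tfrac n2\ln(2\pi e)-\tfrac12(\E\tr D^2\psi-n).\label{LSI}
\end{gather}
These are the inequality of \citet{BL} and the logarithmic Sobolev inequality \citep{Gross}.

Call a smooth function $u$ on $\R^n$ \emph{regular} if $D^2u$ is positive definite and $u-\alpha|x|^2/2$ is $R\Z^n$-periodic for some $\alpha,R>0$. For regular $V$, the equation
\begin{equation}\label{elliptic}
\Phi=V+\tfrac12\ln\det D^2\Phi
\end{equation}
has a regular solution with $\Phi-V$ periodic \citep{Aubin,Yau}. For regular $u_0$, the equation
\begin{equation}\label{flow}
\partial_tu_t=\tfrac12\ln\det D^2u_t
\end{equation}
has a smooth regular solution for all $t\ge0$, with $u_t-u_0$ periodic \citep{Cao}. The cited theorems are applied on the torus $\mathbb C^n/(R\Z^n+i\Z^n)$. By uniqueness, the solutions do not depend on the imaginary coordinates.

Finally, suppose that a family of sets has at most $\Pi$ traces on any $2M$ points, and $\delta M\ge8$. The probability that $S$ misses some member of measure at least $\delta$ is at most $2\Pi\,2^{-\delta M/2}$. This is the $\varepsilon$-net theorem \citep{BEHW}.

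\section{Main Results}

\subsection{One-Shot Partitions}

Fix a potential $\Phi$. For distinct $x,y\in S$, write $x\to y$ if $(\nabla\Phi(x),y-x)\ge0$. This means that the functional with weights $\nabla\Phi(x)$ fails to separate $x$ from $y$.

By convexity, $x\to y$ implies $\Phi(y)\ge\Phi(x)$. Almost surely, $\Phi$ is differentiable at the points of $S$ and takes distinct values there, so there are no cycles. Define the \emph{rank} of $x$ as the largest number of points in a chain $x\to y\to\cdots$.

If $x\to y$, then $y$ has smaller rank than $x$. Hence $\nabla\Phi(x)$ separates $x$ from all other points of the same or higher rank. In particular, the points of each rank form a linearly separable set. By induction, $r$ rounds of peeling remove all points of rank at most $r$. So the largest rank $r_\Phi(S)$ satisfies $\chi(S)\le\lay(S)\le r_\Phi(S)$.

\begin{lemma}\label{integral}
Let $\ell\le\Phi$ be affine and $\beta\ge0$. Then
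\[
\int e^{(\beta+1)\ell-\beta\Phi}\,d\mu\le A_\beta:=\left(\frac{2\pi e\,\beta^\beta}{(\beta+1)^{\beta+1}}\right)^{n/2}.
\]
\end{lemma}

\begin{proof}
It suffices to integrate over a convex body contained in $\Omega$. Let $F(\beta)$ be the logarithm of this integral, and put $G=\Phi-\ell\ge0$. On this body, $\psi=\beta G-\ell+V+F(\beta)$ is convex and $e^{-\psi}$ is a probability density. Under this density, $\E G=-F'(\beta)$.

For $\beta>0$, (\ref{MA}) gives $\frac12\ln\det D^2\psi\ge\frac n2\ln\beta+G+\ell-V$. Since the entropy equals $\E\psi$, inequality (\ref{reverse}) yields
\[
F-(\beta+1)F'\le\tfrac n2\ln(2\pi e/\beta).
\]
The function $\ln A_\beta$ satisfies this with equality. Therefore $(F-\ln A_\beta)/(\beta+1)$ is nondecreasing. Its limit at infinity is at most $0$, because $F$ is nonincreasing and $\ln A_\beta=o(\beta)$. Thus $F\le\ln A_\beta$. The case $\beta=0$ follows by continuity.
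\end{proof}

Taking $\beta=0$ and $\ell=\inf\Phi$ shows that $\Theta_\Phi\ge1$.

\begin{theorem}\label{upper}
For every potential $\Phi$ and all positive integers $n,M,N$,
\begin{equation}\label{chain}
\Prob\big(r_\Phi(S)\ge N\big)\le(\Theta_\Phi\lambda/N)^{nN/2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $q_j(x)$ be the probability that $x\to Y_1\to\dots\to Y_j$ for independent points $Y_i$ from $\mu$, and $q_0=1$. We claim that $q_j\le A_0\cdots A_{j-1}e^{-j\Phi}$.

Let $\ell$ be the tangent function to $\Phi$ at $x$. The indicator of $x\to y$ is at most $e^{(j+1)(\ell(y)-\Phi(x))}$. So the claim for $j$ gives
\[
q_{j+1}(x)\le A_0\cdots A_{j-1}\,e^{-(j+1)\Phi(x)}\int e^{(j+1)\ell-j\Phi}\,d\mu,
\]
and Lemma~\ref{integral} gives the claim for $j+1$. One more application of the lemma, with $\ell=\inf\Phi$, yields
\[
\int q_{N-1}\,d\mu\le A_0\cdots A_{N-1}\,e^{-N\inf\Phi}=(\Theta_\Phi/N)^{nN/2},
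\]
because the product telescopes. There are at most $M^N$ ordered $N$-tuples in $S$.
\end{proof}

\subsection{The Least Number of Parts}

The main theorem says that no partition does asymptotically better.

\begin{theorem}\label{main}
Every log-concave $\mu$ satisfies $1\le\Theta(\mu)\le2\pi e\mathsf L^2$. If $2\le\lambda\le n^{1/3}$, then with probability at least $1-2e^{-n}$
\begin{equation}\label{law}
\Theta(\mu)\lambda-C\lambda^{2/3}\ln\lambda\le\chi(S)\le\lay(S)\le\Theta(\mu)\lambda+2.
\end{equation}
\end{theorem}

The proof occupies Sections~\ref{sec:laplace}--\ref{sec:end}. First we compute the coefficient for some standard distributions.

\begin{lemma}\label{compare}
Let $G$ be a bounded open box whose closure lies in $\Omega$. Let $\Psi\in C^2(G)$ be convex, tend to $+\infty$ at $\partial G$, and satisfy $\det D^2\Psi\le f^2e^{2\Psi}$. Then every potential satisfies $\Phi\le\Psi$ in $G$.
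\end{lemma}

\begin{proof}
Let $\Phi_\varepsilon,V_\varepsilon$ be mollifications of $\Phi,V$. The singular part of the distributional Hessian of $\Phi$ is nonnegative, and $\ln\det$ is concave. Hence $\frac12\ln\det D^2\Phi_\varepsilon\ge\Phi_\varepsilon-V_\varepsilon$ in $G$. At a maximum point of $\Phi_\varepsilon-\Psi$ we have $D^2\Phi_\varepsilon\preceq D^2\Psi$, so $\Phi_\varepsilon-\Psi\le V_\varepsilon-V$ there. The right side tends to $0$ uniformly in $G$.
\end{proof}

\begin{col}\label{examples}
The coefficient in Theorem~\ref{main} and the corresponding weights, up to a positive factor, are as follows.
\begin{center}\upshape
\begin{tabular}{lll}
\hline
Distribution & $\Theta(\mu)$ & $i$th weight at $x$\\ \hline
Equidistribution in $\B$ & $1+O(n^{-1}\ln n)$ & $x_i$\\
Equidistribution in $[0,1]^n$ & $2e/\pi\approx1.731$ & $-\cot\pi x_i$\\
Independent exponential coordinates & $2\pi/e\approx2.311$ & $1-1/x_i$\\
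Standard normal & $e\approx2.718$ & $x_i$\\ \hline
\end{tabular}
\end{center}
\end{col}

\begin{proof}
For the ball, $\ln\big((n+1)^{n/2}\operatorname{vol}\B\big)-\frac{n+1}2\ln(1-|x|^2)$ is a potential. Use Stirling's formula and $\Theta\ge1$.

The function $s_R(x)=\ln\frac{\pi}{R\sin(\pi x/R)}$ satisfies $s_R''=e^{2s_R}$ on $(0,R)$. In the other three cases, the potentials
\[
\sum_is_1(x_i),\qquad\sum_i(x_i-\ln x_i),\qquad\tfrac12|x|^2+\tfrac n2\ln2\pi
\]
give the stated values as upper bounds. Lemma~\ref{compare} shows that no potential exceeds them. For the cube, compare with $\sum_is_{1-2\delta}(x_i-\delta)$. For the exponential law, compare with $\sum_i(x_i+s_{1/\delta}(x_i-\delta))$. For the normal law, add $\sum_i\ln(\sqrt{1+\delta^2}/\cos\delta x_i)$ to the displayed potential. In each case let $\delta\to0$.
\end{proof}

\begin{rem}
Theorem~\ref{upper} contains no unknown constants. For example, $10^{50}$ random points in $[0,1]^{100}$ correspond to $\lambda=10$. The weights $-\cot\pi x_i$ split them into at most $17$ linearly separable sets with probability greater than $1-10^{-15}$.
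\end{rem}

\subsection{Laplace Approximation Uniform in Dimension}\label{sec:laplace}

Let $u$ be smooth with positive definite Hessian $g=D^2u$. In this subsection, the indices of $u_{ijk}$ denote spatial derivatives, and repeated indices are summed. Put
\[
E=g^{-1/2},\qquad T_{ijk}=E_{ia}E_{jb}E_{kc}u_{abc},\qquad Q_{ij}=T_{iab}T_{jab}.
\]
Let $\kappa(u)$ be the supremum over $\R^n$ of the largest eigenvalue of $Q$. It does not depend on the choice of linear coordinates, and $\kappa(\beta u)=\kappa(u)/\beta$.

A bound on $\kappa$ is called strong self-concordance by \citet{LLV}. The next lemma is a parabolic form of the estimate of \citet{Calabi}; compare \citet{Andrews}. We give the calculation because the constant must not depend on $n$.

\begin{lemma}\label{calabi}
A regular solution of (\ref{flow}) satisfies $\kappa(u_t)\le4/t$ and $\partial_t^2u_t\le n/(2t)$.
\end{lemma}

\begin{proof}
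Let $q(x,t)$ be the largest eigenvalue of $Q$. By periodicity, $tq$ attains its maximum on each set $\R^n\times[0,t_1]$. Suppose that this maximum is positive. Choose linear coordinates in which, at the maximum point, $g=I$ and $Qe_1=qe_1$. This changes (\ref{flow}) only by an additive constant.

Put $\mathcal L=2\partial_t-(g^{-1})_{ab}\partial_a\partial_b$, and let $T_i$ be the matrix $(T_{ijk})_{j,k}$, so that $Q=T_aT_a$. At the chosen point, differentiation of (\ref{flow}) gives
\[
\mathcal Lg=-Q,\qquad
\mathcal Lu_{ijk}=2\tr(T_iT_jT_k)-\sum_{\rm cyc}T_{iab}u_{jkab}.
\]
Here the sum runs over the three cyclic permutations of $i,j,k$. The expansion $E=I-\frac12(g-I)+\frac38(g-I)^2+\cdots$ gives $\partial_aE=-\frac12T_a$ and $\mathcal LE=-\frac14Q$.

Apply the product rule to $T_{ijk}$. The cross terms between $E$ and $D^3u$ cancel the fourth derivatives. The cross terms between two factors $E$ contribute $-\frac32\tr(T_iT_jT_k)$. Hence
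\[
\mathcal LT_{ijk}=\tfrac12\tr(T_iT_jT_k)-\tfrac14\sum_{\rm cyc}Q_{ia}T_{ajk}.
\]
By the Cauchy--Schwarz inequality for matrices,
\[
\mathcal LQ_{11}\le2T_{1jk}\mathcal LT_{1jk}
=\tr(T_1T_aT_1T_a)-\tr(T_1T_aT_aT_1)-\tfrac12q^2\le-\tfrac12q^2 .
\]
Since $Q_{11}\le q$ everywhere, $tQ_{11}$ also has a maximum at our point. Thus $0\le\mathcal L(tQ_{11})\le2q-tq^2/2$, and $tq\le4$.

Next, $\omega=\partial_t^2u=\frac12\tr(g^{-1}\partial_tg)$ satisfies $\mathcal L\omega=-\tr\big((g^{-1}\partial_tg)^2\big)\le-4\omega^2/n$. The same argument applied to $t\omega$ gives $t\omega\le n/2$.
\end{proof}

The next proof applies a Poincar\'e inequality to the Hessian, an idea used for optimal transport by \citet{KK}.

\begin{lemma}\label{laplace}
Let $u$ be the sum of a regular function and a linear one, with minimum point $x_*$ and $\kappa=\kappa(u)\le1$. Then
\[
\ln\int e^{-u}\ge-u(x_*)+\tfrac n2\ln2\pi-\tfrac12\ln\det D^2u(x_*)-2n\sqrt\kappa .
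\]
\end{lemma}

\begin{proof}
Let $Y$ have density proportional to $e^{-u}$, and evaluate $g$ at $Y$. We first show that
\begin{equation}\label{nearly}
h(Y)+\tfrac12\E\ln\det g\ge\tfrac n2\ln(2\pi e)-\kappa n.
\end{equation}
The left side is invariant under linear changes of coordinates. Choose coordinates that minimise $\E\tr(g^{1/2}+g^{-1/2})$. They exist because $g$ and $g^{-1}$ are bounded. The variation $g\mapsto(I+\varepsilon A)g(I+\varepsilon A)$, with $A$ symmetric, shows that the matrix $X=g^{1/2}-g^{-1/2}$ has mean zero.

At a given point, use an orthonormal eigenbasis of $g$, with eigenvalues $r_i^2$. The eigenvalues of $X$ are $\zeta_i=r_i-1/r_i$. For fixed $i,j,k$, the divided-difference formula for the derivative of a matrix function gives
\[
\frac{\partial_kX_{ij}}{r_k}=\frac{r_ir_j+1}{r_i+r_j}\,T_{ijk},\qquad
\left(\frac{r_ir_j+1}{r_i+r_j}\right)^2\le\frac{(r_ir_j+1)^2}{4r_ir_j}\le1+\frac{\zeta_i^2+\zeta_j^2}8 .
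\]
Also $\sum_{j,k}T_{ijk}^2\le\kappa$ for every $i$. Summing (\ref{BL}) over the entries of $X$, we obtain $\E\|X\|^2\le\kappa n+\frac\kappa4\E\|X\|^2$. Therefore
\[
\E\tr(g+g^{-1}-2I)=\E\|X\|^2\le2\kappa n .
\]
Together with (\ref{LSI}) and $\ln\det g\ge n-\tr g^{-1}$, this proves (\ref{nearly}).

Now assume $u(x_*)=0$. For $\beta\ge1$, put $F(\beta)=\ln\int e^{-\beta u}$, and let $\E_\beta$ refer to the density $e^{-\beta u-F(\beta)}$. The normalised gradient $E\nabla\ln\det g$ has coordinates $\tr T_k$, so its squared length is at most $\kappa\|I\|^2=\kappa n$. By (\ref{BL}) and (\ref{varent}),
\[
\Big|\frac d{d\beta}\E_\beta\ln\det g\Big|=|\Cov_\beta(\ln\det g,u)|\le\sqrt{\frac{\kappa n}\beta}\cdot\frac{\sqrt n}\beta .
\]
Integration up to $\beta=\infty$ shows that $\E_\beta\ln\det g$ differs from $\ln\det g(x_*)$ by at most $2n\sqrt\kappa$. Apply (\ref{nearly}) to $\beta u$, for which the entropy is $F-\beta F'$:
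\[
F-\beta F'\ge\tfrac n2\ln(2\pi e/\beta)-\tfrac12\ln\det g(x_*)-2n\sqrt\kappa .
\]
Divide by $\beta^2$ and integrate over $[1,\infty)$. The left side gives $F(1)$, since $F(\beta)/\beta\to0$. On the right, $\int_1^\infty\beta^{-2}\ln\beta\,d\beta=1$.
\end{proof}

\subsection{The Entropy Cost of a Walk}\label{sec:cost}

In Sections~\ref{sec:cost} and \ref{sec:walk}, $V$ is regular and $\Phi$ solves (\ref{elliptic}). Put $V_0=V-\min V$. Convexity and dilation about the minimum point give $\int e^{V_0/2}d\mu\le2^n$. By the Gibbs inequality,
\begin{equation}\label{moment}
\E V_0(Y)\le2\KL(Y)+2n\ln2 .
\end{equation}

For regular $u$ and $a>0$, define the Cram\'er step
\[
\Cr_au(x)=\sup_p\Big[(p,x)-a\ln\int e^{((p,y)-u(y))/a}dy\Big]=\min_{\E Y=x}\big[\E u(Y)-a\,h(Y)\big].
\]
The minimum is attained by the density $\rho\propto e^{((p,y)-u(y))/a}$ with mean $x$.

The operator $\Cr_a$ is monotone and commutes with the addition of constants. The function $w=\Cr_au$ is regular, and $w-u$ is periodic. By Jensen's inequality,
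\begin{equation}\label{jensen}
\Cr_au+v\le\Cr_a(u+v)\quad\text{for convex }v .
\end{equation}
Moreover, $w(x)-u(x)=a\ln\rho(x)$ and $D^2w(x)=a(\Cov\rho)^{-1}$. So (\ref{slicing}) gives
\begin{equation}\label{euler}
w-u\le\tfrac a2\ln\det(D^2w/a)+an\ln\mathsf L .
\end{equation}

We compare the Cram\'er step with the flow (\ref{flow}). Put $\sigma(a)=-\frac{an}2\ln(2\pi a)$.

\begin{lemma}\label{step}
\textup{(a)} Let $U=0$ or $U=V$. Let $u_s$ solve $\partial_su_s=U+\frac12\ln\det D^2u_s$, where $u_s-u_0-sU$ is periodic and $u_0$ is zero or regular, with the same lattice as $V$. Then
\[
\Cr_a(u_0+aU)\le u_a+\sigma(a)+\tfrac{an}2\ln(2\pi e\mathsf L^2).
\]
\textup{(b)} A regular solution of (\ref{flow}) satisfies, for $t\ge0$ and $a>0$,
\[
\Cr_au_t\le u_{t+a}+\sigma(a)+Cna\sqrt{a/(t+a)} .
\]
\end{lemma}

\begin{proof}
(a) Put $w=\Cr_a(u_0+aU)$ and $z_s=(1-s/a)u_0+(s/a)w$ for $0\le s\le a$. Since $D^2z_s\succeq(s/a)D^2w$, inequality (\ref{euler}) gives
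\[
\partial_sz_s\le U+\tfrac12\ln\det D^2z_s+\tfrac n2\ln(\mathsf L^2/s).
\]
The function $z_s-u_s$ is periodic, and $D^2z_s\preceq D^2u_s$ at its maximum points. So its maximum, which is zero at $s=0$, grows at rate at most $\frac n2\ln(\mathsf L^2/s)$. Integrate over $[0,a]$.

(b) For $a>t/4$, use (a) with $U=0$. Let $a\le t/4$, and put $\psi_t=u_t^*$. Then
\[
\partial_t\psi_t(p)=-\tfrac12\ln\det D^2u_t(\nabla\psi_t(p))=\tfrac12\ln\det D^2\psi_t(p),
\]
so $\psi_t$ is also a regular solution of (\ref{flow}). By Lemma~\ref{calabi}, $\kappa(u_t/a)\le4a/t\le1$ and $\psi_{t+a}\le\psi_t+a\,\partial_t\psi_t+na^2/(4t)$. Lemma~\ref{laplace}, applied to $(u_t-(p,\cdot))/a$, now gives
\[
(\Cr_au_t)^*\ge\psi_t+a\,\partial_t\psi_t-\sigma(a)-4na\sqrt{a/t}\ge\psi_{t+a}-\sigma(a)-5na\sqrt{a/t}.
\]
Take Legendre transforms.
\end{proof}

By (\ref{elliptic}), the functions $\Phi_t=t\Phi+\frac{nt}2\ln(t/e)$ solve the equation in (a) with $U=V$ and $\Phi_0=0$. Taking $a=1$ gives $0\le\Cr_1V\le\Phi+n\ln\mathsf L$. Also $V_0\le2\Cr_1V+2n\ln2$, by (\ref{moment}) and Jensen's inequality. Therefore
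\begin{equation}\label{apriori}
1\le\Theta_\Phi\le2\pi e\mathsf L^2,\qquad V_0\le2\Phi+Cn .
\end{equation}

Let $N\ge N_0$ be an integer, and put $\Delta=nN^{-1/3}\ln N$. For weights $a_1,\dots,a_N\ge N^{-2}$ with sum $1$, define $W_0=0$ and
\begin{equation}\label{W}
W_j(x)=\Cr_{a_j}(W_{j-1}+a_jV)(x)=\min_{\E Y=x}\big[\E W_{j-1}(Y)+a_j\KL(Y)\big].
\end{equation}
Thus $W_N(x)$ is the least weighted entropy cost of an $N$-step martingale started at $x$.

\begin{prop}\label{weighted}
For all such weights, $\min W_N\le\frac n2\ln(N/\Theta_\Phi)+C\Delta$.
\end{prop}

\begin{proof}
Put $b=N^{-1/3}$. Divide the indices greedily into consecutive blocks, each of which either has total weight at most $b$ or is a single index of weight greater than $b$. Two adjacent blocks weigh more than $b$, so there are at most $3/b$ blocks. Let $s_j$ be the weight of the block of $j$ up to and including $j$. Put $\xi_j=\sqrt{a_j/s_j}\le1$ and $t_j=a_1+\dots+a_j$.

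We claim that, for $j=0$ and for the last index $j$ of every block,
\begin{equation}\label{invariant}
W_j+bV_0\le\Phi_{t_j+2b}+Cnb\ln(1/b)+\sum_{i\le j}\big(\sigma(a_i)+Cna_i\xi_i\big).
\end{equation}
For $j=0$, this follows from (\ref{apriori}). Across a block of weight greater than $b$, it propagates by (\ref{jensen}) and Lemma~\ref{step}(a) with $U=V$.

Consider a block of weight $s\le b$. For $j$ in this block, $bV_0-s_jV$ is convex, so (\ref{jensen}) gives
\[
W_j+bV_0-s_jV\le\Cr_{a_j}\big(W_{j-1}+bV_0-(s_j-a_j)V\big).
\]
Let $\Phi_\tau$ be the function in (\ref{invariant}) before the block, and let $u_t$ solve (\ref{flow}) with $u_0=\Phi_\tau$. Repeated use of Lemma~\ref{step}(b) gives (\ref{invariant}) at the end of the block, with $u_s+sV$ in place of $\Phi_{\tau+s}$. Now $z_t=u_t+tV$ satisfies $\partial_tz_t\le V+\frac12\ln\det D^2z_t$, and $z_t-\Phi_{\tau+t}$ is periodic. The maximum principle gives $z_s\le\Phi_{\tau+s}$. This proves the claim.

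Take $j=N$ and evaluate (\ref{invariant}) at the minimum point of $\Phi$. Since $V_0\ge0$ and $|\min\Phi|\le Cn$,
\[
\min W_N\le-\tfrac n2\ln\Theta_\Phi+\tfrac n2\sum_ja_j\big(\ln(1/a_j)+C\xi_j\big)+C\Delta .
\]
By the Gibbs inequality, the sum over $j$ is at most $\ln\sum_je^{C\xi_j}\le\ln N+\frac CN\sum_j\xi_j$. Within one block, $\sum\xi_j^2=\sum a_j/s_j\le1+2\ln N$, because the first weight is at least $N^{-2}$. Hence
\[
\frac1N\sum_j\xi_j\le\left(\frac{3(1+2\ln N)}{bN}\right)^{1/2}\le\frac{C\Delta}n .\qedhere
\]
\end{proof}

\subsection{A Walk Through Different Parts}\label{sec:walk}

A walk through sample points needs a bound on the cost of \emph{each} step, whereas Proposition~\ref{weighted} bounds averages. It must also avoid the parts it has already visited. One convexity lemma solves both problems.

For a convex set $P$, put
\[
J_P(x)=\sup_p\Big[(p,x)-\ln\int_Pe^{(p,y)}d\mu(y)\Big]\ge-\ln\mu(P).
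\]
If $J_P(x)<\infty$, then $x$ is interior to $P$ and the supremum is attained. The corresponding tilt of $\mu$ gives a random vector $Y\in P$ with $\E Y=x$ and $\KL(Y)=J_P(x)$.

\begin{lemma}\label{freeze}
Let $Z\subset\R^n\times\R^m$ be convex, with sections $Z(c)=\{y:(y,c)\in Z\}$. Then $J_{Z(c)}(x)$ is convex in $(x,c)$. If $(Y,c)$ is an integrable random point of $Z$ and $c$ is discrete, then
\[
J_{Z(\E c)}(\E Y)\le\KL(Y)+H(c).
\]
\end{lemma}

\begin{proof}
By Pr\'ekopa's theorem, $\ln\int_{Z(c)}e^{(p,y)}d\mu$ is concave in $c$. This gives the first assertion. By the Gibbs inequality, $J_{Z(c)}(\E[Y|c])$ is at most the relative entropy of the conditional law of $Y$ given $c$. The mean of that relative entropy equals $\KL(Y)$ plus the mutual information of $Y$ and $c$. The mutual information is at most $H(c)$. Apply Jensen's inequality.
\end{proof}

\begin{prop}\label{sets}
Let $N_0\le N\le n^{2/5}$ and $c_*=\frac n2\ln(N/\Theta_\Phi)+C\Delta$, with $C$ large enough. Define convex sets by $K_0=\R^n$ and $K_j=\{x:J_{K_{j-1}}(x)\le c_*\}$. Then $K_N\ne\emptyset$.
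\end{prop}

\begin{proof}
Allow a different level at each step. Put $Z_0=\R^n$ and
\[
Z_j=\{(x,c_1,\dots,c_j):J_{Z_{j-1}(c_1,\dots,c_{j-1})}(x)\le c_j\}.
\]
These sets are convex by Lemma~\ref{freeze}. On them all $c_i$ are nonnegative, and increasing any $c_i$ preserves membership.

For weights as in (\ref{W}), let $w_j(x)=\inf\{\sum_{i\le j}a_ic_i:(x,c)\in Z_j\}$. Put $B=N\ln(1+2N^3)$. We claim that
\begin{equation}\label{wW}
w_j\le e^{t_j/N}(W_j+j+t_jB).
\end{equation}
For $j=0$, both sides vanish. Assume the claim for $j-1$, and let $Y$ attain the minimum in (\ref{W}). Choose $c=c(Y)\in\Z^{j-1}$ with $(Y,c)\in Z_{j-1}$ so as to minimise $\sum a_ic_i$.

Rounding upwards shows that $A:=\E\sum a_ic_i\le\E w_{j-1}(Y)+1$. Inequality (\ref{discrete}) with $\theta=N^{-3}$, together with $a_i\ge N^{-2}$, gives $H(c)\le A/N+B$. By Lemma~\ref{freeze}, the point $(x,\E c,\KL(Y)+H(c))$ belongs to $Z_j$. Hence
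\[
w_j(x)\le(1+a_j/N)A+a_j(\KL(Y)+B),
\]
which proves (\ref{wW}).

Let $\Gamma$ be the projection of $Z_N$ onto the coordinates $c$. If $K_N=\emptyset$, then $(c_*,\dots,c_*)\notin\Gamma$. By separation, there are $a_i'\ge0$ with sum $1$ such that $\sum a_i'c_i\ge c_*$ on $\Gamma$. Take $a_i=(1-1/N)a_i'+N^{-2}$. Then
\[
(1-1/N)c_*\le\inf w_N\le e^{1/N}(\min W_N+N+B).
\]
Both $N+B$ and $nN^{-1}\ln N$ are $O(\Delta)$. So this contradicts Proposition~\ref{weighted} when the constant in $c_*$ is large.
\end{proof}

\begin{prop}\label{lower}
If $N_0\le N\le n^{2/5}$ and $\ln M\ge\frac n2\ln(N/\Theta_\Phi)+C_1\Delta$, then $\Prob(\chi(S)\ge N)\ge1-e^{-n}$.
\end{prop}

\begin{proof}
Adding points cannot decrease $\chi$, so let $M$ be the least integer allowed. By John's theorem, choose affine coordinates in which $\B\subset\{V_0\le n\}\subset n\B$. Convexity then gives $|y|\le n+2V_0(y)$ for all $y$.

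\emph{Step 1: a margin.} For $0\le i\le N$, put
\[
P_i=\Big(1-\frac1n\Big)K_{N-i}+\frac i{nN}\,\B .
\]
Let $i<N$ and $x\in P_i+(nN)^{-1}\B$. Write $x=(1-1/n)x'+z/n$, where $x'\in K_{N-i}$ and $|z|\le(i+1)/N$. There is a random vector $Y'\in K_{N-i-1}$ with mean $x'$ and $\KL(Y')\le c_*$.

Then $Y=(1-1/n)Y'+z/n$ lies in $P_{i+1}$ and has mean $x$. Since $V_0(z)\le n$,
\[
\KL(Y)\le\KL(Y')+1-n\ln(1-1/n)\le c_*+3 .
\]
By (\ref{moment}), $\E|Y|\le Cn^2$.

\emph{Step 2: thin slabs.} Let $v_1,\dots,v_i$ be any unit vectors and $\eta\ge4^{-N}/(nN)$. Let $c_l$ be the integer nearest to $(v_l,Y)/\eta$. By (\ref{discrete}), $H(c)\le CN(N+\ln n)\le C\Delta$. Apply Lemma~\ref{freeze} to
\[
Z=\{(y,c):y\in P_{i+1},\ |(v_l,y)-\eta c_l|\le\eta/2\text{ for }l\le i\}.
\]
Since $|(v_l,x)-\eta\,\E c_l|\le\eta/2$, we obtain
\begin{equation}\label{slabs}
\mu\{y\in P_{i+1}:|(v_l,y-x)|\le\eta\text{ for }l\le i\}\ge\delta:=e^{-c_*-C\Delta}.
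\end{equation}

Each of these sets is the intersection of one of $N$ fixed sets with at most $2N$ half-spaces. They have at most $N(2M+1)^{2N(n+1)}$ traces on $2M$ points. For large $C_1$, we have $\delta M\ge e^\Delta\ge e^{\sqrt n}$, while $\ln M\le Cn\ln n$. The dimension is large because $N\ge N_0$. By the $\varepsilon$-net theorem, with probability at least $1-e^{-n}$ the sample meets \emph{all} the sets in (\ref{slabs}). Assume that it does.

\emph{Step 3: the walk.} Take any partition of $S$ into linearly separable parts. Put $\eta_i=4^{-i}/(nN)$. Since $P_0\ne\emptyset$, the case $i=0$ of (\ref{slabs}) provides a point $y_1\in S\cap P_1$.

Suppose that $y_i\in S\cap P_i$ has been chosen, and $i<N$. There is a unit vector $v_i$ such that $(v_i,y-y_i)\le0$ for all $y$ in the part containing $y_i$. Use (\ref{slabs}) with $x=y_i+\eta_iv_i$ and $\eta=\eta_i/4$, and choose $y_{i+1}\in S$ in that set. Then
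\[
(v_i,y_{i+1}-y_i)\ge\tfrac34\eta_i,\qquad|(v_l,y_{i+1}-y_i)|\le\tfrac54\eta_i\quad(l<i).
\]
For all $l<j\le N$, it follows that
\[
(v_l,y_j-y_l)\ge\tfrac34\eta_l-\tfrac54\sum_{i>l}\eta_i\ge\tfrac13\eta_l>0 .
\]
So $y_1,\dots,y_N$ belong to $N$ different parts.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec:end}

Fix $n$ and an arbitrary log-concave $f=e^{-V}$, with $V$ lower semicontinuous. We first approximate $V$ by regular functions.

The convex Lipschitz functions $U_r(x)=\inf_y[V(y)+r|x-y|]$ increase to $V$ as $r\to\infty$. The function
\[
\max_{z\in R\Z^n}\big[U_r(x-z)+(z,x)-|z|^2/2\big]
\]
is convex and differs from $|x|^2/2$ by a periodic function. For large $R$, it equals $U_r$ on $r\B$. Mollify it and add a small multiple of $|x|^2$. This gives regular functions that converge to $V$ locally uniformly in $\Omega$ and to $+\infty$ outside $\overline\Omega$. By convexity, they eventually have a common lower bound that grows linearly at infinity. After normalisation, we obtain densities $f_r=e^{-V_r}$ with regular $V_r$ and $f_r\to f$ in $L^1$.

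Let $\Phi^r$ solve (\ref{elliptic}) for $V_r$. These functions are uniformly bounded below by (\ref{apriori}). They are locally uniformly bounded above in $\Omega$: apply Lemma~\ref{compare} on small cubes, using the cube solutions from Corollary~\ref{examples} plus a constant.

Along a subsequence, $\Theta_{\Phi^r}$ converges, and $\Phi^r$ converges locally uniformly in $\Omega$ to a convex function $\Phi$. By weak continuity of the Monge--Amp\`ere measure, $\det D^2\Phi=f^2e^{2\Phi}$ almost everywhere. So $\Phi$ is a potential for $\mu$, and
\begin{equation}\label{limit}
1\le\Theta(\mu)\le\Theta_\Phi\le\lim_r\Theta_{\Phi^r}\le2\pi e\mathsf L^2 .
\end{equation}

For the upper bound in (\ref{law}), put $N=\lceil\Theta(\mu)\lambda+2\rceil$ and take the infimum over potentials in (\ref{chain}). This gives
\[
\Prob(\lay(S)\ge N)\le e^{-n(N-\Theta(\mu)\lambda)/2}\le e^{-n}.
\]

For the lower bound, we may assume that $\lambda$ exceeds a large absolute constant. Otherwise the bound is trivial after increasing $C$. Put $N=\lceil\Theta(\mu)\lambda-C\lambda^{2/3}\ln\lambda\rceil$. For a suitable $C$ and all large $\lambda\le n^{1/3}$, we have $N_0\le N\le n^{2/5}$ and
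\[
\ln M=\tfrac n2\ln\lambda>\tfrac n2\ln(N/\Theta(\mu))+C_1\Delta .
\]
By (\ref{limit}), Proposition~\ref{lower} applies to $f_r$ for all large $r$ in the subsequence. As $n$ and $M$ are fixed, the law of a sample from $f_r$ converges in total variation to that of $S$. Hence $\Prob(\chi(S)\ge N)\ge1-e^{-n}$. \qed

\section{Conclusion}

Beyond the threshold of linear separability, a log-concave sample splits into few separable parts. Their number is about $\Theta(\mu)M^{2/n}$, so it stays bounded for any fixed exponential rate of growth of the sample. Three procedures give the same leading term: the best of all partitions, convex peeling, and ranking by the one-shot functionals $\nabla\Phi(x)$. In the last procedure, the weights depend only on the point and the distribution. The sample is used only to assign the ranks.

The coefficient $\Theta$ also compares distributions. The ball is asymptotically the best log-concave distribution, and no other is worse by more than a constant factor. \citet{GT} observed numerically that the cube performs about as well as the ball for samples of moderate size. Far beyond the threshold the two differ: the cube needs about $73\%$ more parts.

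Some questions are left open by our estimates:
\begin{itemize}
\item What is the true order of the error in (\ref{law})? The present bound does not locate the threshold for a small fixed number of parts.
\item How far beyond $\lambda=n^{1/3}$ does the lower bound for arbitrary partitions extend? Theorem~\ref{upper} needs no such restriction.
\item Which log-concave distributions maximise $\Theta$?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Andrews(1996)]{Andrews} Andrews, B. (1996). Contraction of convex hypersurfaces by their affine normal. \emph{J. Differential Geom.} 43, 207--230.
\bibitem[Artstein-Avidan et al.(2012)]{AKSW} Artstein-Avidan, S., Klartag, B., Sch\"utt, C., Werner, E. (2012). Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 262, 4181--4204.
\bibitem[Aubin(1978)]{Aubin} Aubin, T. (1978). \'Equations du type Monge--Amp\`ere sur les vari\'et\'es k\"ahl\'eriennes compactes. \emph{Bull. Sci. Math.} 102, 63--95.
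\bibitem[B\'ar\'any and F\"uredi(1988)]{BF} B\'ar\'any, I., F\"uredi, Z. (1988). On the shape of the convex hull of random points. \emph{Probab. Theory Related Fields} 77, 231--240.
\bibitem[Blumer et al.(1989)]{BEHW} Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 929--965.
\bibitem[Brascamp and Lieb(1976)]{BL} Brascamp, H., Lieb, E. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\bibitem[Brazitikos et al.(2022)]{BGP} Brazitikos, S., Giannopoulos, A., Pafis, M. (2022). Half-space depth of log-concave probability measures. arXiv:2201.11992.
\bibitem[Caglar et al.(2014)]{Caglar} Caglar, U., Fradelizi, M., Gu\'edon, O., Lehec, J., Sch\"utt, C., Werner, E. (2014). Functional versions of $L_p$-affine surface area and entropy inequalities. arXiv:1402.3250.
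\bibitem[Calabi(1972)]{Calabi} Calabi, E. (1972). Complete affine hyperspheres I. \emph{Symposia Math.} 10, 19--38.
\bibitem[Calder and Smart(2020)]{CS} Calder, J., Smart, C. (2020). The limit shape of convex hull peeling. \emph{Duke Math. J.} 169. arXiv:1805.08278.
\bibitem[Cao(1985)]{Cao} Cao, H.-D. (1985). Deformation of K\"ahler metrics to K\"ahler--Einstein metrics on compact K\"ahler manifolds. \emph{Invent. Math.} 81, 359--372.
\bibitem[Cheng and Yau(1982)]{CY} Cheng, S.-Y., Yau, S.-T. (1982). The real Monge--Amp\`ere equation and affine flat structures. \emph{Proc. 1980 Beijing Symposium on Differential Geometry and Differential Equations}, 339--370.
\bibitem[Dalal(2004)]{Dalal} Dalal, K. (2004). Counting the onion. \emph{Random Structures Algorithms} 24, 155--165.
\bibitem[Dyer et al.(1992)]{DFM} Dyer, M., F\"uredi, Z., McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms} 3, 91--106.
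\bibitem[Fradelizi et al.(2016)]{FMW} Fradelizi, M., Madiman, M., Wang, L. (2016). Optimal concentration of information content for log-concave densities. \emph{High Dimensional Probability VII}, 45--60.
\bibitem[Gorban and Tyukin(2017)]{GT} Gorban, A.N., Tyukin, I.Y. (2017). Stochastic separation theorems. \emph{Neural Networks} 94, 255--259.
\bibitem[Grechuk et al.(2021)]{GGT} Grechuk, B., Gorban, A.N., Tyukin, I.Y. (2021). General stochastic separation theorems with optimal bounds. \emph{Neural Networks} 138, 33--56.
\bibitem[Gross(1975)]{Gross} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083.
\bibitem[Klartag(2018)]{Klartag} Klartag, B. (2018). Isotropic constants and Mahler volumes. \emph{Adv. Math.} 330, 74--108.
\bibitem[Klartag and Kolesnikov(2015)]{KK} Klartag, B., Kolesnikov, A. (2015). Eigenvalue distribution of optimal transportation. \emph{Anal. PDE} 8, 33--55.
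\bibitem[Klartag and Lehec(2025)]{KL} Klartag, B., Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35. arXiv:2412.15044.
\bibitem[Laddha et al.(2020)]{LLV} Laddha, A., Lee, Y.T., Vempala, S. (2020). Strong self-concordance and sampling. \emph{Proc. 52nd ACM STOC}.
\bibitem[One-Shot Separation Theorems(2026)]{OneShot} \emph{One-Shot Separation Theorems} (2026). Preprint, arXiv:2612.31976.
\bibitem[Tsuji(2010)]{Tsuji} Tsuji, H. (2010). Dynamical construction of K\"ahler--Einstein metrics. \emph{Nagoya Math. J.} 199, 107--122.
\bibitem[Yau(1978)]{Yau} Yau, S.-T. (1978). On the Ricci curvature of a compact K\"ahler manifold and the complex Monge--Amp\`ere equation I. \emph{Comm. Pure Appl. Math.} 31, 339--411.
\end{thebibliography}
\end{document}
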